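# Critical data lifetime for slowly adapting concurrent learning with dynamic state-derivative estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concurrent learning (CL) estimator that obtains state-derivatives from an adaptive observer is trained on data that it has produced itself. This paper asks how long such data can be reused. The estimator of Kamalapurkar, Reish, Chowdhary, and Dixon is considered, with noise-free state measurements, constant gains, bounded Lipschitz regressors, and uniformly full-rank history stacks. Above an explicit critical observer gain, suitable learning gains yield convergence whenever purging continues indefinitely. Below it, purging can cause divergence, even when every stack maximizes the minimum singular value. For a sufficiently small adaptation gain, the largest data lifetime that is safe for all such plants is shown to be $B/(kM)$, up to an additive term that is bounded independently of the CL gain $k$ and the stack size $M$. The constant $B$ is the value of a variational problem that reduces, for slow observers, to Fuller's chattering control problem. Under persistent excitation, a mild damping condition, and slow adaptation, recording at random times removes the limit on the lifetime.

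## I. Introduction

Model-based controllers depend on parameter estimates that are computed while the plant operates. Concurrent learning (CL) improves these estimates by storing informative data in a history stack and reusing them in the update law [1]. The stored points are commonly chosen to maximize the minimum singular value of the stack [2]. Each point must include a state-derivative, which is seldom measured.

Kamalapurkar, Reish, Chowdhary, and Dixon [3] generate the derivatives with an adaptive observer. Because early estimates are inaccurate, they repeatedly purge the stack and replace it with a newer one. The same two-stack design is used for output feedback in [4] and [5], and a frozen stack of observer-generated data is analyzed in [6]. These works provide sufficient conditions for convergence or ultimate boundedness. In [3] and [4], the conditions involve large gains and a *minimum* dwell time, and the design rests on the premise that newer data are no worse than older data. Integral CL [7] avoids derivative estimates when the state is measured, and the issue studied here does not arise for it.

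Purging closes a feedback loop. The parameter estimate drives the observer, the observer fills the stack, and the stack drives the parameter estimate. A natural question is therefore how long a point may remain in use before this loop becomes unstable. No necessary condition for stability of the loop appears to be available.

In this paper, the question is answered in the worst case over plants whose regressors have a given Lipschitz constant and whose stacks have a given excitation level. Let $\nu$ denote the ratio of these two numbers. If the observer is faster than an explicit threshold determined by $\nu$, then suitable learning gains make every lifetime safe (Theorem 1). If it is slower, then under slow adaptation the critical lifetime is

$$
\tau^*=\frac{B}{kM}+O(1),
$$

where the remainder is uniform in $k$, $M$, and the dimensions (Theorem 2). Below the threshold, a large $k$ and a long dwell time can cause divergence at any adaptation gain (Theorem 3). When the observer is much slower than $\nu$, the constant satisfies $B\approx6.55\,a/\nu^3$, where $a$ is the proportional gain of the observer (Theorem 4). Under persistent excitation (PE), a damping condition, and slow adaptation, randomly timed recording is safe for every finite lifetime (Theorem 5). It also follows that the gain conditions of [3, Theorem 1] are not sufficient as stated in the arXiv version.

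The mechanism is a balance between two effects. A large error in a stored derivative requires a transient in the state estimation error, and this transient dissipates energy. The dissipation occurs once, whereas the stored error acts for as long as it is retained. The critical lifetime is set by the cheapest transient that produces a misleading point.

The reduction to slow dynamics follows the averaging theory of adaptive systems [8], [9], which gives stability boundaries for a given regressor. The contrast between selected and representative samples is familiar from temporal-difference learning [10], [11]. The solution of Fuller's problem, including its finite settling time and its relation to inequalities between derivatives, is classical [12], [13]. The contribution here is the sharp worst-case boundary over regressors and recording rules, and its attainment by the algorithm of [3].

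## II. System dynamics

Consider the plant

$$
\dot x=f_1(x)+g(x)u+Y(x)\theta,
$$

where $x\in\mathbb R^n$ is measured, $f_1$, $g$, and $Y$ are known, and $\theta\in\mathbb R^P$ is unknown. The notation $Y(t)$ stands for $Y(x(t))$.

**Assumption 1.** The signal $Y$ is Lipschitz, with $\|Y(t)\|\le\overline Y$ and $\|\dot Y(t)\|\le\overline F$ almost everywhere.

This holds under the standing assumptions of [3]. The signal $Y$ is extended to negative times with the same bounds, and periodically if it is periodic.

## III. CL with estimated state-derivatives

Given $k_1,\alpha_1>0$, let $a\triangleq k_1+\alpha_1$ and $b\triangleq k_1\alpha_1+1$. With $\tilde x\triangleq x-\hat x$, the estimator of [3] is

$$
\begin{aligned}
\dot{\hat x}&=f_1(x)+g(x)u+Y\hat\theta+a\tilde x+\mu,\qquad \dot\mu=b\tilde x,\\
\dot{\hat\theta}&=\gamma Y^T\tilde x+\gamma k\sum_{j=1}^MY_j^T\left(\dot{\hat x}_j-f_1(x_j)-g(x_j)u_j-Y_j\hat\theta\right),
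\end{aligned}
$$

where $\mathcal H=\{(\dot{\hat x}_j,x_j,u_j)\}_{j=1}^M$ is the history stack and $Y_j\triangleq Y(x_j)$.

The factor $\gamma_1$ that multiplies $Y\hat\theta$ in [3] is set to one, since zero error is otherwise not an equilibrium in general. The adaptation gain is $\Gamma=\gamma I$. A gain $\gamma\Gamma_0$ reduces to this case when $Y$ is replaced by $Y\Gamma_0^{1/2}$.

Let $\tilde\theta\triangleq\theta-\hat\theta$ and $\kappa\triangleq kM$, and let $\langle\cdot\rangle$ denote the average over $j$. The error system is

$$
\dot{\tilde x}=Y\tilde\theta-a\tilde x-\mu,\qquad\dot\mu=b\tilde x,\tag{1}
$$

$$
\dot{\tilde\theta}=-\gamma Y^T\tilde x-\gamma\kappa\left\langle Y_j^T(Y_j\tilde\theta-d_j)\right\rangle.\tag{2}
$$

Here $d_j=\dot{\tilde x}(t_j)$ for a point recorded at time $t_j$. In the initial stack, the errors $d_j$ are arbitrary. Let $Z\triangleq(\tilde\theta,\tilde x,\mu)$. The estimator is said to *diverge* if $\tilde\theta$ is unbounded for almost every choice of $Z(0)$ and of the initial errors $d_j$.

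Define $\mathcal L\phi\triangleq\ddot\phi+a\dot\phi+b\phi$. Let $\zeta$ solve $\mathcal L\zeta=0$ with $\zeta(0)=0$ and $\dot\zeta(0)=1$, and let

$$
h\triangleq\int_0^\infty|\dot\zeta(t)|\,dt .
$$

Up to exponentially decaying free responses, (1) gives

$$
\tilde x=\dot\zeta*(Y\tilde\theta),\qquad
\dot{\tilde x}=\dot\zeta*\tfrac{d}{dt}(Y\tilde\theta),\qquad
\mu=b\,\zeta*(Y\tilde\theta).\tag{3}
$$

The transform of $\dot\zeta$ has modulus $1/a$ at the frequency $\sqrt b$, so $h\ge1/a$. If $|k_1-\alpha_1|\ge2$, then $\zeta$ is nonnegative and unimodal with $\dot\zeta+a\zeta\le1$, so $h=2\max\zeta\le2/a$.

## IV. Recording the history stack

### A. Recording rules

A *recording rule* specifies purge times $0=T_0<T_1<\cdots$, finite or infinite in number, with no finite accumulation point. For $s\ge1$, the stack that is installed at $T_s$ consists of points recorded in $[T_{s-1},T_s]$. The rule has *lifetime* $\tau$ if, for every $t\ge\tau$, all the points in use at time $t$ were recorded in $[t-\tau,t]$.

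**Assumption 2.** There is $\sigma>0$ such that every stack, including the initial one, satisfies $\|Y_j\|\le\overline Y$ and $\langle Y_j^TY_j\rangle\ge\sigma^2I$.

The thresholds below depend on the plant only through the frequency

$$
\nu\triangleq\overline F/\sigma .
$$

### B. The purging algorithm

Algorithm 1 of [3], called the *purging algorithm* below, collects points in an auxiliary stack $\mathcal G$. Once $\mathcal G$ is full, a new point is exchanged for the stored point whose replacement gives the largest value of $\sigma_{\min}(\sum_jY_j^TY_j)$, provided this value increases [2].

The stack $\mathcal H$ is replaced by $\mathcal G$, and $\mathcal G$ is emptied, when two conditions hold. A dwell time $\mathcal T$ must have elapsed, and the minimum singular value of $\mathcal G$ must be at least a fraction $\xi\le1$ of the best value attained by $\mathcal H$.

The convergence statements in Theorems 1 and 2 hold for arbitrary recording rules. All the divergence statements hold for the purging algorithm.

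## V. Analysis

Throughout, $C$ denotes a positive constant whose value may change from line to line.

### A. Convergence above the critical observer gain

Let $S(t)$ be the measure of $[0,t]\cap\bigcup_{s\ge1}[T_s,T_s+1]$, and let $Z_0\triangleq\|Z(0)\|+\max_j\|d_j(0)\|$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that*

$$
q\triangleq\left(h\nu+\frac{\gamma h\overline Y^3(h+2\kappa)}{\sigma}\right)^2+\frac{2h\overline Y^2}{\kappa\sigma^2}<1.\tag{4}
$$

*Then there are $C,\lambda>0$, independent of the recording rule, such that $\|Z(t)\|\le CZ_0e^{-\lambda S(t)}$ for all $t\ge0$.*

*Proof.* Fix a finite $T$ and a small $\lambda>0$, and define

$$
\|z\|_*\triangleq\operatorname*{ess\,sup}_{0\le t\le T}e^{\lambda S(t)}\|z(t)\|,\qquad
\rho\triangleq\max\{\|\tilde\theta\|_*,\ \|\dot{\tilde x}\|_*/\sigma\}.
$$

Since $S$ is $1$-Lipschitz, convolution with $\dot\zeta$ has gain at most $h_\lambda\triangleq\int_0^\infty|\dot\zeta|e^{\lambda t}dt$ in this norm.

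Let $v(t)\triangleq\max_j\|d_j(t)\|$. The function $S$ increases by at most one between successive purges, so $\|v\|_*\le e^{2\lambda}\|\dot{\tilde x}\|_*+Z_0$. Using (2), (3), and $\sigma\le\overline Y$,

$$
\begin{aligned}
\|\tilde x\|_*&\le h_\lambda\overline Y\rho+CZ_0,\\
\|\dot{\tilde\theta}\|_*&\le\gamma\overline Y^2\left(h_\lambda+\kappa(1+e^{2\lambda})\right)\rho+CZ_0,\\
\|\dot{\tilde x}\|_*&\le h_\lambda\left(\overline F\rho+\overline Y\|\dot{\tilde\theta}\|_*\right)+CZ_0 .
\end{aligned}
$$

Young's inequality applied to (2) yields

$$
\tfrac d{dt}\|\tilde\theta\|^2\le-\gamma\kappa\sigma^2\|\tilde\theta\|^2+\gamma\kappa v^2+2\gamma\overline Y\|\tilde x\|\|\tilde\theta\| .
$$

Hence,

$$
\|\tilde\theta\|_*^2\le Z_0^2+\frac{\kappa\|v\|_*^2+2\overline Y\|\tilde x\|_*\,\rho}{\kappa\sigma^2-2\lambda/\gamma}.
$$

Together, these bounds give $\rho^2\le q_\lambda\rho^2+CZ_0\rho+CZ_0^2$, where $q_\lambda\to q$ as $\lambda\to0$. For small $\lambda$, it follows that $\rho\le CZ_0$ uniformly in $T$. The bounds on $\tilde x$ and $\mu$ follow from (3). ∎

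If purging continues indefinitely, then $S(t)\to\infty$, and the errors converge to zero without any dwell time. If excitation permits only $s$ purges, spaced at least $\mathcal T$ apart, then the ultimate bound is at most $CZ_0e^{-\lambda s\min\{1,\mathcal T\}}$. At fixed gains, this bound decreases geometrically with $s$.

Condition (4) holds for any $k$ and $\gamma$ once $k_1$ is large. For a given observer, it can be met by some $k$ and $\gamma$ exactly when $h\nu<1$.

### B. The critical lifetime

The analysis has three parts. Part 1 determines the least dissipation that accompanies a misleading point. Part 2 reduces the error system to its slow dynamics. Part 3 constructs a plant on which the purging algorithm records the extremal point, and combines the results.

#### Part 1: A variational problem

Let $\mathcal E$ be the set of functions $\phi\in W^{2,\infty}(\mathbb R)$ with $|\mathcal L\phi|\le\nu$ almost everywhere. Every such function equals $\zeta*\mathcal L\phi$. Hence $\phi$, $\dot\phi$, and $\ddot\phi$ are uniformly bounded over $\mathcal E$, the set $\mathcal E$ is compact in $C^1_{\rm loc}$, and $\max_{\mathcal E}\dot\phi(0)=h\nu$. Define

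$$
B\triangleq\inf\left\{\frac{a\int_{\mathbb R}\phi^2\,dt}{\dot\phi(0)-1}\ :\ \phi\in\mathcal E,\ \dot\phi(0)>1\right\}.\tag{5}
$$

If $h\nu\le1$, the set is empty and $B=\infty$. If $h\nu>1$, then $B<\infty$, as is seen by taking $\mathcal L\phi(t)=\nu\operatorname{sgn}\dot\zeta(-t)$ on a long interval $[-T,0]$ and zero elsewhere.

**Lemma 1.** *If $h\nu>1$, then $B>0$. Furthermore, there is $\ell=\ell(a,b,\nu)$ such that the infimum in (5) is attained by a function $\phi^*$ supported in $[-\ell,\ell]$, and*

$$
B\left(\dot\phi(0)-1\right)\le a\int_{-\ell}^{\ell}\phi^2\,dt\qquad\forall\phi\in\mathcal E.\tag{6}
$$

*Proof.* For $\ell\ge1$, let $B_\ell\le B$ denote the infimum in (5) with the integral restricted to $[-\ell,\ell]$. A minimizing sequence has a limit point $\phi\in\mathcal E$ with $\dot\phi(0)\ge1$. The integral of $\phi^2$ is then positive, so boundedness of the ratios forces $\dot\phi(0)>1$. Thus $\phi$ attains $B_\ell$, and $B_\ell>0$.

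Let $I(t)\triangleq\int_t^\ell\phi^2$, so that $I(0)\le Bh\nu/a$. There are $r_0>0$ and $K>1$, independent of $\ell$, such that for $0<r\le r_0$ and $0\le t\le\ell-r$,

$$
I(t)-I(t+r)\le r^5\quad\Longrightarrow\quad I(t)\le Kr^5.\tag{7}
$$

To prove (7), note that on $[t,t+r]$ the function $\phi$ differs from its tangent at $t$ by at most $Cr^2$. The hypothesis therefore bounds the squared $\mathcal L_2$ norm of the tangent on this interval by $Cr^5$. Hence $|\phi(t)|\le Cr^2$ and $|\dot\phi(t)|\le Cr$.

After time $t$, replace $\phi$ by the cubic that has the same value and slope at $t$, and zero value and slope at $t+Dr$. Continue it by zero. For a large fixed $D$, the second derivative of the cubic is bounded by $C/D\le\nu/2$. Its slope is $O(r)$ and its value is $O(r^2)$. The modified function therefore belongs to $\mathcal E$ if $r_0$ is small, and minimality of $\phi$ gives (7).

Starting from $t=0$, and as long as $I(t)>0$, advance $t$ by $r=\min\{r_0,(I(t)/2K)^{1/5}\}$. Since $I(t)>Kr^5$, (7) shows that each step lowers $I$ by more than $r^5$. There are at most $I(0)/r_0^5$ steps of length $r_0$. Every other step multiplies $I$ by at most $1-1/(2K)$, so the lengths of these steps are dominated by a geometric series.

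The total length of the steps is thus bounded by some $\ell_0$ that is independent of $\ell$. If $\ell>\ell_0+r_0$, all the steps are permitted and $I(\ell_0)=0$. The same argument applies to negative times. For such an $\ell$, the function $\phi$ vanishes on $\ell_0\le|t|\le\ell$ and can be continued by zero within $\mathcal E$. Hence $B=B_\ell$, which proves the lemma. ∎

#### Part 2: Slow adaptation

Let $(E,N)$ be the bounded solution on $\mathbb R$ of the matrix equations $\dot E=Y-aE-N$ and $\dot N=bE$. This is the response of (1) to a constant parameter error, and $\mathcal LE=\dot Y$. Define

$$
R(t)\triangleq Y^TE+\kappa\left\langle Y_j^T\left(Y_j-\dot E(t_j)\right)\right\rangle .
$$

For a constant unit vector $p$, write $w=Yp$, $e=Ep$, and $m=Np$. Then

$$
w^Te=a\|e\|^2+\tfrac d{dt}\left(\tfrac12\|e\|^2+\tfrac1{2b}\|m\|^2\right).\tag{8}
$$

**Lemma 2.** *Suppose that Assumption 1 holds and that the recording rule has lifetime $\tau$. For $T\ge\max\{1,\tau\}$, let*

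$$
r_T\triangleq\liminf_{I\to\infty}\frac1I\sum_{i=1}^I\ \min_{\|p\|=1}\frac1T\int_{iT}^{(i+1)T}p^TRp\,dt .
$$

*There are $C,\lambda,\gamma_0>0$, depending only on $a,b,\kappa,\tau$, and $\overline Y$, such that for $\gamma\le\gamma_0$ every solution satisfies*

$$
\limsup_{t\to\infty}\tfrac1t\log\|\tilde\theta(t)\|\le\max\{-\lambda,\ -\gamma r_T+C\gamma^2T\}.
$$

*Proof.* Let $X$ be the matrix obtained by stacking $E$ on $N$, and let $\delta\triangleq(\tilde x,\mu)-X\tilde\theta$. Then $\dot\delta=\mathcal A\delta-X\dot{\tilde\theta}$, where $\mathcal A$ is the Hurwitz matrix of (1). Select $\lambda$ such that $\|e^{\mathcal At}\|\le Ce^{-2\lambda t}$, and let

$$
D(t)\triangleq e^{-\lambda t}\Big(\|\delta(0)\|+\sup_{s\le t}e^{\lambda s}\|\dot{\tilde\theta}(s)\|\Big).
$$

On $[t-\tau,t]$, both $\delta$ and $\dot{\tilde\theta}$ are bounded by $CD(t)$. Since $\dot{\tilde x}=\dot E\tilde\theta+O(\|\delta\|)$, it follows that $d_j=\dot E(t_j)\tilde\theta(t)+O(D(t))$. Hence,

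$$
\|\dot{\tilde\theta}+\gamma R\tilde\theta\|\le C\gamma D,\qquad t\ge\tau.\tag{9}
$$

Let $W(t)\triangleq e^{-\lambda t}\max\{W_0,\sup_{s\le t}e^{\lambda s}\|\tilde\theta(s)\|\}$, where $W_0$ exceeds both $e^{\lambda\tau}D(\tau)/\gamma$ and $\sup_{s\le\tau}e^{\lambda s}\|\tilde\theta(s)\|$. Since $R$ is bounded, (9) gives $D\le\gamma W+C\gamma(W+D)$ for $t\ge\tau$. For small $\gamma$, therefore,

$$
\|\dot{\tilde\theta}\|\le C\gamma W,\qquad\|\dot{\tilde\theta}+\gamma R\tilde\theta\|\le C\gamma^2W.\tag{10}
$$

If $e^{\lambda t}\|\tilde\theta(t)\|$ never reaches $W_0$, the claim holds. Otherwise, $\|\tilde\theta\|=W$ at some time $t_0>\tau$. For small $\gamma$, (10) shows that $e^{\lambda t}\|\tilde\theta\|$ increases whenever $\|\tilde\theta\|\ge W/2$. Hence $W=\|\tilde\theta\|$ for all $t\ge t_0$.

With $p=\tilde\theta/\|\tilde\theta\|$, (10) now yields $\|\dot p\|\le C\gamma$ and

$$
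\tfrac d{dt}\log\|\tilde\theta\|\le-\gamma p^TRp+C\gamma^2 .
$$

Freezing $p$ on each interval $[iT,(i+1)T]$ changes the right-hand side by at most $C\gamma^2T$. Summation over $i$ completes the proof. ∎

In particular, $r_T>0$ implies exponential convergence of $\tilde\theta$ for small $\gamma$. Exponential convergence of $Z$ then follows from (3).

For the converse, let $n=P=1$ and let $Y$ be $L$-periodic. Suppose that purges occur at the multiples of $L$, that points are recorded at the same phases in each period, and that the initial stack has the same regressors. Under Assumption 2, the stored errors enter (2) only through $z\triangleq\langle Y_jd_j\rangle/\langle Y_j^2\rangle$. The vector $(\tilde\theta,\tilde x,\mu,z)$ is carried from one purge to the next by a matrix $\Phi$.

**Lemma 3.** *In this periodic setting, the estimator diverges if $\Phi$ has spectral radius greater than one. As $\gamma\to0$, one eigenvalue of $\Phi$ equals $1-\gamma L\overline R+O(\gamma^2)$, where $\overline R$ is the mean of $R$ over a period. The other eigenvalues remain strictly inside the unit disc.*

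*Proof.* If the spectral radius exceeds one, the iterates are unbounded for every initial vector outside a proper subspace. Then $\tilde\theta$ is unbounded, because by (1) a bounded $\tilde\theta$ would make the other components bounded.

The matrix $\Phi$ is analytic in $\gamma$. At $\gamma=0$, the error $\tilde\theta$ is constant and $z$ has no effect. The eigenvalues are then $1$, $0$, and those of $e^{\mathcal AL}$. The eigenvalue $1$ is simple. Its left eigenvector $l$ is the first coordinate vector, and its right eigenvector $r$ is the periodic response to $\tilde\theta=1$. By (2), the derivative of this eigenvalue is $l^T\Phi'(0)r=-L\overline R$. ∎

#### Part 3: A worst-case plant

Suppose that $h\nu>1$, and let $v^*\triangleq\dot\phi^*(0)>1$. Fix a smooth function $\chi\ge0$ with compact support in $(0,1)$ and integral one. For $L>2\ell$, let $\phi_L$ be the $L$-periodic function that equals $\phi^*$ on $[-\ell,\ell]$ and equals

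$$
-\frac{\int\phi^*}{L-2\ell}\ \chi\!\left(\frac{t-\ell}{L-2\ell}\right)
$$

on $[\ell,L-\ell]$. This function has zero mean. The added piece and its first two derivatives are $O(1/L)$. Hence there are $L_0>2\ell$ and $C_0$, depending only on $a,b,\nu$, such that for $L\ge L_0$,

$$
\phi_L\in\mathcal E,\qquad a\int_0^L\phi_L^2\le\left(B+\frac{C_0}L\right)(v^*-1).\tag{11}
$$

Let data be available at the positive multiples of $\Delta$, where $L/\Delta$ is an integer and $M\Delta\le\ell$. With $t_c\triangleq-(M-1)\Delta/2$ and $x^*\triangleq\sigma+\overline FM\Delta$, define

$$
\begin{aligned}
x_1(t_c+t)&=x^*+\sigma\int_0^t\mathcal L\phi_L,\\
x_2(t_c+t)&=\max\{0,\ x^*-\overline F\operatorname{dist}(t,L\mathbb Z)\}.
\end{aligned}\tag{12}
$$

Both functions are $L$-periodic, $\overline F$-Lipschitz, and bounded independently of $L$ and $\Delta$. They form a trajectory of the linear plant

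$$
\dot x=u+\operatorname{diag}(x_1,x_2)\,\theta\tag{13}
$$

under a bounded input. The entries of $\theta$ can be taken negative, so that the plant is stable.

**Lemma 4.** *Let the purging algorithm be applied to (12)–(13) with $\mathcal T=L$ and any $\xi\le1$. Let the initial stack have the regressors $Y(-j\Delta)$, $0\le j<M$. Then purges occur at the times $sL$, and the points installed at $sL$ are those recorded at $sL-j\Delta$, $0\le j<M$. These points maximize the minimum singular value among all choices of $M$ samples from the period. Assumption 2 holds, and the rule has lifetime $L+(M-1)\Delta$.*

*Proof.* The function $x_1$ is $\overline F$-Lipschitz and equals $x^*$ on $t_c+L\mathbb Z$. Hence $|x_1|\ge x_2$ everywhere, and the minimum singular value of any stack is $\sum_jx_2(t_j)^2$. The exchange rule therefore retains the $M$ largest samples of $x_2$.

The last $M$ samples of a period lie within $(M-1)\Delta/2$ of a peak of $x_2$. Every other sample in the period is at least $(M+1)\Delta/2$ from every peak. Thus the last $M$ samples are retained, and each satisfies $x_2\ge\sigma$. The resulting singular value is the same in every period, so the threshold is met as soon as the dwell time expires. ∎

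Since $Y$ is diagonal, the first components of the errors form a scalar periodic system to which Lemma 3 applies. For that system, $E(t_c+t)=\sigma\phi_L(t)$.

**Theorem 2.** *There is $\tau_0$, depending only on $a$, $b$, and $\nu$, such that the following statements hold for all $k>0$, $M\ge1$, and $\tau>0$.*

*(a) Suppose that $\tau<B/(kM)-\tau_0$, which is no restriction if $h\nu\le1$. Then there is $\gamma_0>0$ such that, for $\gamma\le\gamma_0$, $Z$ converges exponentially to zero for every plant and every recording rule of lifetime $\tau$ that satisfy Assumptions 1 and 2. The constant $\gamma_0$ depends only on $a,b,kM,\tau,\overline Y,\overline F$, and $\sigma$.*

*(b) Suppose that $h\nu>1$ and $\tau>B/(kM)+\tau_0$. Then $L$ and $\Delta$ can be selected so that the purging algorithm, applied to (12)–(13), has lifetime $\tau$ and the estimator diverges for all sufficiently small $\gamma>0$. Assumptions 1 and 2 hold with the given $\overline F$ and $\sigma$, and with a bound $\overline Y$ that does not depend on $k$, $M$, or $\tau$.*

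*Proof.* If $h\nu>1$, let $\tau_0\triangleq\max\{L_0,C_0/B\}$, which exceeds $2\ell$. If $h\nu\le1$, let $\ell\triangleq1$ and $\tau_0\triangleq2$.

(a) The hypothesis gives $\kappa(\tau+2\ell)<B$. Consider the continuous functional

$$
\Psi(\phi)\triangleq\frac a{\tau+2\ell}\int_{-\ell}^\ell\phi^2+\kappa\left(1-\dot\phi(0)\right),\qquad\phi\in\mathcal E .
$$

It is positive if $\dot\phi(0)<1$. It is positive if $\dot\phi(0)=1$, since the integral is then positive. It is positive if $\dot\phi(0)>1$, by (6). By compactness, $\Psi\ge\epsilon$ on $\mathcal E$ for some $\epsilon>0$.

Fix a unit vector $p$ and a time $t\ge\tau$. Let $y\triangleq\langle\|w(t_j)\|^2\rangle^{1/2}\ge\sigma$ and $v\triangleq\max_j\|\dot e(t_j)\|$. By the Cauchy–Schwarz inequality,

$$
p^TRp\ge w^Te+\kappa y(y-v).\tag{14}
$$

Select an index $j$ and a unit vector $c$ with $c^T\dot e(t_j)=v$. The function $\phi\triangleq c^Te(t_j+\cdot)/y$ satisfies $|\mathcal L\phi|\le\overline F/y\le\nu$, so it belongs to $\mathcal E$. Multiplying $\Psi(\phi)\ge\epsilon$ by $y^2$ gives

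$$
\kappa y(y-v)\ge\epsilon\sigma^2-\frac a{\tau+2\ell}\int_{t-\tau-\ell}^{t+\ell}\|e\|^2 .\tag{15}
$$

Substitute (15) into (14), and integrate over an interval of length $T$. By (8), the integral of $w^Te$ equals $a\int\|e\|^2$ up to a bounded term. By Fubini's theorem, so does the integral of the moving average in (15). The two contributions cancel, leaving $\int p^TRp\ge\epsilon\sigma^2T-C$. Thus $r_T\ge\epsilon\sigma^2/2$ for large $T$, and Lemma 2 applies.

(b) For a large integer $i$, let $\Delta=\tau/(i+M-1)$ and $L=i\Delta$. By Lemma 4, the rule has lifetime $\tau$. At the recorded points, $x_1=\sigma+O(\Delta)$ and $\dot E=\sigma v^*+O(\Delta)$. By (8) and (11), the first component satisfies

$$
L\overline R\le\sigma^2(v^*-1)\left(B+\frac{C_0}L-\kappa L\right)+O(\Delta).
$$

The hypothesis gives $\kappa>B/\tau$, and hence $\kappa\tau>B+\kappa\tau_0>B+C_0/\tau$. Since $L\to\tau$ as $i\to\infty$, the mean $\overline R$ is negative for large $i$. Lemma 3 completes the proof. ∎

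### C. Divergence without slow adaptation

Increasing the adaptation gain does not in general remove the instability.

**Theorem 3.** *Suppose that $h\nu>1$, and fix $M$. There are $k_0,\Delta>0$ with the following property. For every $k\ge k_0$ and every $\gamma>0$, the estimator of Lemma 4 diverges whenever the dwell time $L$ is a sufficiently large multiple of $\Delta$.*

*Proof.* Consider the first components of the errors, and let $A\triangleq\langle x_1(t_j)^2\rangle\ge\sigma^2$. The number $\Lambda\triangleq\langle x_1(t_j)\dot E(t_j)\rangle/A$ does not depend on $L$, and it tends to $v^*$ as $\Delta\to0$. Fix $\Delta$ such that $\Lambda>1$. Between purges,

$$
\dot{\tilde\theta}=-\gamma x_1\tilde x-\gamma\kappa A(\tilde\theta-z).
$$

The map from $\tilde\theta$ to $\tilde x$ has $\mathcal L_\infty$ gain at most $h\overline Y$. The map from $\tilde x$ to $\tilde\theta-z$ has gain at most $\overline Y/(\kappa\sigma^2)$, for every $\gamma$. Let $k$ be large enough that the product $\epsilon\triangleq h\overline Y^2/(\kappa\sigma^2)$ is at most $1/2$. The loop gain then remains below one when the signals are weighted by $e^{\lambda t}$, for a small $\lambda>0$ that is independent of $L$. Hence the system with $z$ frozen is exponentially stable, uniformly in $L$.

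For $z=1$, its bounded solution on $\mathbb R$ satisfies $\|\tilde\theta-1\|_\infty\le\epsilon\|\tilde\theta\|_\infty\le2\epsilon$. By (1), it also satisfies $\|\dot{\tilde x}-\dot E\|_\infty\le C\epsilon$, where $C$ is independent of $k$, $\gamma$, and $L$.

The new points are recorded during the last $M\Delta$ time units of the period. Therefore $\Phi=\Phi_L+o(1)$ as $L\to\infty$, where $\Phi_L$ is bounded and only its last column is nonzero. The last diagonal entry of $\Phi_L$ is at least $\Lambda-C\epsilon$, which exceeds one if $k_0$ is large. By continuity of eigenvalues, $\Phi$ has spectral radius greater than one for large $L$, and Lemma 3 applies. ∎

### D. The constant for slow observers

Fuller's problem is to minimize $\int_0^\infty\psi^2$ subject to $|\ddot\psi|\le1$, with $\psi(0)$ and $\dot\psi(0)$ given. Its solution [12], [13] is the feedback

$$
\ddot\psi=-\operatorname{sgn}\left(\psi+c_0\dot\psi|\dot\psi|\right),\qquad c_0=\sqrt{(\sqrt{33}-1)/24},
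$$

which brings the state to the origin in finite time after infinitely many switches.

From $(\psi,\dot\psi)=(0,1)$, the first switch occurs at the speed $y_0=(1+2c_0)^{-1/2}$. The speed is multiplied by $r=\sqrt{(1-2c_0)/(1+2c_0)}$ from each switch to the next. Summing over the parabolic arcs gives the optimal cost

$$
J=\frac14\int_{-y_0}^1(1-y^2)^2dy+\frac{y_0^5}{4(1-r^5)}\int_{-1}^{r}(y^2-1+2c_0)^2dy=0.26839\ldots
$$

**Theorem 4.** *As $\varepsilon\triangleq a/\nu+b/\nu^2\to0$,*

$$
B=\left(C_F+O(\varepsilon)\right)\frac a{\nu^3},\qquad C_F\triangleq\frac{3125}{128}J=6.552\ldots
$$

*Proof.* The substitution $\phi(t)=\psi(\nu t)/\nu$ shows that $\nu^3B/a$ is the infimum of $\int\psi^2/(\dot\psi(0)-1)$ subject to $\dot\psi(0)>1$ and

$$
\left|\ddot\psi+\tfrac a\nu\dot\psi+\tfrac b{\nu^2}\psi\right|\le1.\tag{16}
$$

Passing to the odd part of a function preserves $\dot\psi(0)$ and increases neither $\int\psi^2$ nor $\|\ddot\psi\|_\infty$. Rescaling Fuller's problem on each half-line therefore gives

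$$
\|\ddot\psi\|_\infty^3\int_{\mathbb R}\psi^2\ge2J|\dot\psi(0)|^5,\tag{17}
$$

with equality for the odd extensions of Fuller's trajectories that start at $\psi(0)=0$. The minimum of $2Jv^5/(v-1)$ over $v>1$ equals $C_F$, and is attained at $v=5/4$.

For the upper bound, take the odd Fuller trajectory with $\dot\psi(0)=5/4$. After division by $1+C\varepsilon$, it satisfies (16). Hence $\nu^3B/a\le C_F+O(\varepsilon)$, which is less than $7$ for small $\varepsilon$.

For the lower bound, let $\psi$ be the rescaled minimizer from Lemma 1, and let $X\triangleq\|\dot\psi\|_\infty>1$. Then $\int\psi^2\le7X$, and

$$
\|\psi\|_\infty^3\le\tfrac32\int\psi^2|\dot\psi|\le\tfrac{21}2X^2\le27X^3 .
$$

By (16), $\|\ddot\psi\|_\infty\le1+3\varepsilon X$. Applying (17) at a point where $|\dot\psi|=X$ gives $2JX^5\le7X(1+3\varepsilon X)^3$. Thus $X$ is bounded uniformly for small $\varepsilon$, and $\|\ddot\psi\|_\infty\le1+O(\varepsilon)$. Applying (17) at the origin now gives $\nu^3B/a\ge C_F-O(\varepsilon)$. ∎

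### E. Recording at random times

The divergence results rely on the times at which the points are recorded. The following theorem shows that the limit on the lifetime disappears when these times ignore the data. Assumption 2 is not required.

**Theorem 5.** *Suppose that $a^2\ge b$. Let $Y$ be a deterministic signal that satisfies Assumption 1 and the PE condition $\int_t^{t+T_e}Y^TY\ge c_eI$ for some $T_e,c_e>0$ and all $t\ge0$. Let purges occur at the multiples of $L$. Let each recording time be uniformly distributed over the preceding period, with different periods independent. Then, for any $k$, $M$, and $L$, and all sufficiently small $\gamma$, $Z$ converges exponentially to zero almost surely.*

*Proof.* The rule has lifetime $2L$. Let $T$ be a multiple of $L$, and let all integrals be taken over $[iT,(i+1)T]$. Since $w-\dot e=ae+m$,

$$
\mathbb E\int p^TRp=\int\left(w^Te+\kappa w^T(ae+m)\right)+O(1).
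$$

Equation (8) and the identity

$$
w^Tm=\|m\|^2-b\|e\|^2+\tfrac d{dt}\left(e^Tm+\tfrac a{2b}\|m\|^2\right)
$$

then give

$$
\mathbb E\int p^TRp=\int\left(\left(a+\kappa(a^2-b)\right)\|e\|^2+\kappa\|m\|^2\right)+O(1).\tag{18}
$$

The integral of $\|e\|^2+\|m\|^2$ over a window of length $T_e$ has a positive lower bound, uniformly in the window and in $p$. Otherwise, since $\ddot e$ and $\dot m$ are bounded, the Arzelà–Ascoli theorem would give a sequence along which $e$, $\dot e$, and $m$ tend uniformly to zero. Then $w=\dot e+ae+m$ would also tend to zero, contradicting PE. Hence (18) is at least $cT-C$ for some $c>0$.

The matrix $\int(R-\mathbb ER)$ is a sum of $T/L$ independent, bounded, centered matrices, so its expected norm is at most $C\sqrt T$. These norms are bounded and independent for different $i$. By the strong law of large numbers, $r_T\ge c-C/\sqrt T$ almost surely. Lemma 2, with a large $T$, completes the proof. ∎

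## VI. Examples

The following examples are computed in closed form. No simulations are used.

### A. A scalar plant

In the present notation, the gain conditions of [3, Theorem 1] are

$$
M\sigma^2>\frac{3\overline Y^2}{k\alpha_1}+\frac{4\overline F^2}{kk_1}+\frac{4k\overline Y^2\gamma^2\overline A^2}{k_1},\qquad k_1>\frac{6\overline Y^4\gamma^2}{\alpha_1},\tag{19}
$$

where $\overline A$ bounds $\|\sum_jY_j^TY_j\|$. Apart from persistent purging, the remaining hypotheses concern upper bounds that can be chosen as large as needed. For any observer, (19) holds if $k$ is large and $\gamma$ is then small. The conditions are therefore compatible with the divergence in Theorem 2(b).

Divergence also occurs with $\mathcal T=0$, which is the case treated in that theorem of [3]. Consider $\dot x=\theta x+u$ along the trajectory $x(t)=\cos4t-\tfrac12$, with $k_1=\alpha_1=M=1$ and sampling period $\pi/2$. Every sample has $x=\tfrac12$. If the initial stack has the same regressor, every sample triggers a purge.

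Here $a=b=2$, and the frequency response at $4$ rad/s gives

$$
E(t)=\frac{8\cos4t+14\sin4t}{65}.
$$

Consequently,

$$
\overline R=\frac4{65}+\frac k2\left(\frac12-\frac{56}{65}\right)=\frac{16-47k}{260}.
$$

By Lemma 3, for small $\gamma$ the estimator converges if $k<16/47$ and diverges if $k>16/47$.

With $\sigma^2=\overline A=\tfrac14$, $\overline Y=\tfrac32$, and $\overline F=4$, the conditions in (19) hold for small $\gamma$ exactly when $k>283$. Every CL gain that (19) admits thus produces divergence under slow adaptation. If the point is instead recorded at a random time in each period, Theorem 5 gives almost sure convergence for every $k$ and small $\gamma$.

### B. An explicit design rule

The proof of Theorem 2(a) applies to any pair of constants that satisfies (6). An explicit pair can be obtained when $\nu\ge\tfrac52\max\{a,\sqrt b\}$. Let $\ell=5/(2\nu)$ and $f(r)=(1-r)^3(1+r)$. For $0<|t|\le\ell$, let

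$$
\psi(t)=\tfrac12(1+at)\operatorname{sgn}(t)f(|t|/\ell),\qquad\omega=\ddot\psi-a\dot\psi+b\psi .
$$

The jumps of $\psi$ and $\dot\psi$ at zero are $1$ and $a$. Integration by parts over $[-\ell,\ell]$ therefore gives $\dot\phi(0)=\int\omega\phi-\int\psi\mathcal L\phi$. Moreover, $\nu\int|\psi|=3/4$.

Separating the odd and even parts of $\omega$, and using $a\ell\le1$ and $b\ell^2\le1$, yields

$$
2\ell^3\int\omega^2\le\left(\|f''\|+\|(rf)'\|+\|f\|\right)^2+\left(\|(rf')'\|+\|rf\|\right)^2<10.4 .
$$

The five norms are taken in $\mathcal L_2(0,1)$, and are at most $2.191$, $0.348$, $0.428$, $1.172$, and $0.083$, respectively. Hence $\int\omega^2<\nu^3/3$, and every $\phi\in\mathcal E$ satisfies

$$
\dot\phi(0)-1\le\|\omega\|_2\|\phi\|_2-\tfrac14\le\frac{\nu^3}3\int_{-\ell}^\ell\phi^2 .
$$

For such observers, the conclusion of Theorem 2(a) holds whenever

$$
kM\left(\tau+\frac5\nu\right)<\frac{3(k_1+\alpha_1)}{\nu^3}.
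$$

## VII. Concluding remarks

The stability of CL with purged, observer-generated derivatives is characterized by two numbers. The product $h\nu$ determines whether a stack can mislead the estimator. When it can, the constant $B$ determines, for slow adaptation, how long the stack may be used. Below the critical observer gain, the relevant worst-case restrictions are thus *upper* bounds on the lifetime and on the CL gain.

The thresholds are worst-case values, and a particular plant may tolerate a longer lifetime. A finite lifetime with full-rank stacks presupposes recurring excitation, so only Theorem 1 covers finite excitation. Theorems 2 and 5 require a small adaptation gain, whose admissible size is not computed explicitly. The exact boundary for fast adaptation remains open, as do the effects of least-squares gains and measurement noise.
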